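# A Short Proof of the Achievability Theorem for Private Federated Learning with Top $r$ Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) with top $r$ sparsification, a user uploads only its largest updates, and both their values and their indices must be protected. Vithana and Ulukus showed that four combinations of communication cost, storage cost and index leakage are achievable with $N$ non-colluding databases. Their proof constructs four schemes in which the databases privately undo a secret permutation. We prove their theorem with one elementary scheme, in which the model is stored in permuted order and the permutation is never undone. Reading is a subtraction, writing is an addition, and the leakage follows from a symmetry argument. Like the original, the result concerns one user in one round, with an update that is independent of the secret permutation. In this setting the proof gives more: each of the four pairs of communication costs is achievable with zero leakage and $O(L/N)$ stored symbols per database, where $L$ is the model size.

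## 1 Introduction

Federated learning (FL) lets many users train a common model while keeping their data on their own devices. The updates they send are expensive to communicate, and can reveal information about the data. Top $r$ sparsification reduces the expense by keeping only the largest $r$ fraction of the updates. The selected indices then depend on the data, so they need protection along with the values.

Vithana and Ulukus [1] studied this problem for a model held by $N$ non-colluding databases, building on their work on submodel learning [2]; see also the shorter versions [3, 4]. A coordinator gives the users a secret permutation, and indices are communicated only in permuted form. The databases keep the model in its real order, and translate between the two orders using masked permutation reversing matrices of quadratic size. Permuting within segments shrinks these matrices but leaks information about the indices.

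The main theorem of [1] lists four achievable sets of costs. Its proof uses four constructions based on cross subspace alignment [5], a lemma from [2], and two entropy computations that count permutations. We know of no simpler earlier proof. Later work on sparse secure aggregation [6, 7] also undoes permutations under secret sharing, in different models where each user has its own permutation.

In this work, we observe that the databases in [1] have no need to translate. All users hold the same permutation, and the coordinator who draws it also initializes the storage. The model can therefore be stored in permuted order from the start. This removes the matrices and every product of masked quantities, so that a one-time pad replaces the polynomial codes. The leakage is the entropy of the orbit of the index set under the permutations in use, which gives both formulas of [1] without counting.

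The ingredients are known. The shared permutation and the format of the messages come from [1, 2]. Hiding accesses by storing data in a secretly permuted order is a basic step of the square-root oblivious RAM of Goldreich and Ostrovsky [8]. In FL, Cheng et al. [9] use the fact that servers can aggregate updates in an order known only to the users. Our encoding is an elementary ramp secret sharing scheme [10], and the orbit argument is a standard use of group invariance. The contribution is to show that these suffice to prove and strengthen the theorem of [1].

## 2 Problem Formulation

We use the setting of [1] for one user and one round, and omit the time index. The model $W=(W_1,\dots,W_P)$ consists of $P$ subpackets $W_s\in\mathbb F_q^\ell$, so it has $L=P\ell$ parameters. A coordinator places content $S_n$ in database $n\in\{1,\dots,N\}$, gives the users a secret random permutation $\pi$ of $\{1,\dots,P\}$, and leaves. The databases collude neither with each other nor with users.

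In the reading phase, the databases select $Pr'$ subpackets by their permuted indices, and the user downloads them without sending anything. The user then forms an update $\Delta=(\Delta_1,\dots,\Delta_P)$ supported on a set $X$ of $Pr$ subpackets. In the writing phase, it sends a message $G_n$ to database $n$, whose content becomes $S_n'$.

The pair $(X,\Delta)$ has an arbitrary distribution and is independent of $\pi$. This independence is used explicitly for $X$ in [1, Section 4.2] and is left implicit there for the values; see also Remark 3. All noise symbols below are uniform on $\mathbb F_q$, mutually independent, and independent of $(W,X,\Delta,\pi)$. A scheme must meet the following conditions for every $n$.

*Privacy of the values:* If $\delta_i$ denotes the $i$th non-zero update, then
$$I(\delta_i;G_n)=0\quad\text{for all } i. \tag{1}$$

*Privacy of the indices:* For a given leakage budget $\epsilon$,
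$$I(X;G_n)\le\epsilon. \tag{2}$$

*Security of the model:*
$$I(W;S_n)=I(W+\Delta;S_n')=0. \tag{3}$$

*Correctness:* The user recovers the selected subpackets from its downloads, and after the writing phase the stored model is $W+\Delta$.

*Costs:* The reading cost $C_R$ and the writing cost $C_W$ are the total numbers of symbols downloaded and uploaded, divided by $L$. As in [1], an index counts as $\log_qP$ symbols. The storage complexity is the order of the number of symbols held by one database.

## 3 Main Result

Divide the model into $B$ segments of $P/B$ consecutive subpackets, where $1\le B<P$. Let $\hat X=(\hat X_1,\dots,\hat X_B)$ count the elements of $X$ in each segment. Let $\tilde X=(\tilde X_1,\dots,\tilde X_B)$ list the same counts in sorted order. Each case in [1] fixes a subpacket size $\ell$, a positive integer, which we include in the table.

**Theorem 1** (Vithana and Ulukus [1, Theorem 1]). *In the single-user, single-round setting of Section 2, each row of Table 1 is achieved by a correct scheme satisfying (1)–(3), with $\epsilon$ equal to the listed leakage.*

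| case | $\ell$ | reading cost | writing cost | storage complexity | leakage |
|---|---|---|---|---|---|
| 1 | $\frac{N-2}{2}$ | $\frac{2r'(1+\frac{\log_qP}{N})}{1-2/N}$ | $\frac{2r(1+\log_qP)}{1-2/N}$ | $O(\frac{L^2}{B})$ | $H(\hat X)$ |
| 2 | $\frac{N-1}{3}$ | $\frac{3r'(1+\frac{\log_qP}{N})}{1-1/N}$ | $\frac{3r(1+\log_qP)}{1-1/N}$ | $O(\frac{L^2}{BN^2})$ | $H(\hat X)$ |
| 3 | $\frac{N-4}{2}$ | $\frac{2r'(1+\frac{\log_qP}{N})}{1-4/N}$ | $\frac{2r(1+\log_qP)}{1-4/N}$ | $\max\{O(\frac{L^2}{B}),O(N^2B^2)\}$ | $H(\tilde X)$ |
| 4 | $\frac{N-1}{5}$ | $\frac{5r'(1+\frac{\log_qP}{N})}{1-1/N}$ | $\frac{5r(1+\log_qP)}{1-1/N}$ | $\max\{O(\frac{L^2}{BN^2}),O(B^2)\}$ | $H(\tilde X)$ |

Table 1: The four cases of [1].

We derive all four rows from one statement.

**Theorem 2.** *In the setting of Section 2, let $1\le\ell\le N-1$ and let $\mathbb F_q$ be any finite field. Let $\Pi$ be a group of permutations of $\{1,\dots,P\}$, and let $T=\{\sigma(X):\sigma\in\Pi\}$ be the orbit of $X$. There is a correct scheme satisfying (3) that stores $P$ symbols per database and has costs*
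$$C_R=\frac N\ell\, r'\Big(1+\frac{\log_qP}{N}\Big),\qquad C_W=\frac N\ell\, r\,(1+\log_qP). \tag{4}$$
*For every $n$ and every function $F$ of $(X,\Delta)$, it satisfies*
$$I(F;G_n)=I(F;G_n,S_n)=I(F;T). \tag{5}$$

**Remark 1.** When $\Pi$ contains all permutations, $T$ is constant and nothing leaks. Thus, in this setting, no privacy has to be given up to save storage. One may also take $\ell=N-1$, which lowers the factor $N/\ell$ in (4) to $N/(N-1)$ and the storage to $L/(N-1)$ symbols.

**Remark 2.** Section 4.3 also gives schemes whose leakage *equals* the listed entropy. These satisfy (1) precisely when each $\delta_i$ is independent of $\hat X$ (cases 1 and 2) or of $\tilde X$ (cases 3 and 4). The schemes of [1] need the same condition, since their uploads reveal these counts. Some condition is unavoidable for equality: if $\delta_1$ determines $X$, then (1) forces $I(X;G_n)=0$. Our proof of Theorem 1 needs no such condition.

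**Remark 3.** Neither theorem bounds the leakage over several uploads. Reusing $\pi$ reveals, for example, the size of the intersection of two index sets, both here and in [1]. In the schemes of Remark 2, as in [1], an upload consists of $\pi(X)$ and independent uniform symbols, and $\pi$ has the same distribution as in [1]. These uploads therefore reveal no more than those of [1], even when the update depends on $\pi$.

## 4 Proposed Scheme

Sections 4.1 and 4.2 prove Theorem 2, and Section 4.3 deduces Theorem 1. Section 4.4 is a supplement that neither proof uses.

### 4.1 General Scheme With an Example

For $w\in\mathbb F_q^\ell$, let $w(n)$ be its $n$th coordinate, and set $w(n)=0$ for $\ell<n\le N$. In particular, $w(N)=0$.

*Initialization:* The coordinator draws $\pi$ uniformly from $\Pi$, and draws noise symbols $Z_1,\dots,Z_P$. Database $n$ stores the $P$ symbols
$$S_n(y)=W_{\pi^{-1}(y)}(n)+Z_y,\qquad y=1,\dots,P. \tag{6}$$

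*Reading phase:* One database announces the $Pr'$ selected permuted indices. For each selected $y$, database $n$ sends $S_n(y)$. The user knows the real index $\pi^{-1}(y)$ and computes
$$W_{\pi^{-1}(y)}(k)=S_k(y)-S_N(y),\qquad k=1,\dots,\ell.$$
The download is $Pr'(N+\log_qP)$ symbols.

*Writing phase:* Let $Y=\pi(X)$. For each $y\in Y$, in increasing order of $y$, the user draws a noise symbol $Z_y'$. It sends database $n$ the index $y$ and the symbol
$$U_n(y)=\Delta_{\pi^{-1}(y)}(n)+Z_y'. \tag{7}$$
The database adds $U_n(y)$ to $S_n(y)$. The result is (6) for the model $W+\Delta$, with $Z_y$ replaced by $Z_y+Z_y'$ for $y\in Y$. Hence writing is correct. The upload is $PrN(1+\log_qP)$ symbols. Dividing the download and the upload by $L=P\ell$ gives (4).

*Example:* Let $N=3$, $\ell=2$, $W_1=(a,b)$ and $\pi(1)=4$. In position 4, the three databases hold $a+Z_4$, $b+Z_4$ and $Z_4$. To add $(u,v)$ to $W_1$, the user tells them to add $u+Z_4'$, $v+Z_4'$ and $Z_4'$, respectively, in position 4.

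### 4.2 Information Leakage

Fix $n$. Then $G_n=(Y,U_n)$, where $U_n\in\mathbb F_q^{Pr}$ lists the symbols (7) in the order sent.

*The symbols reveal nothing.* Condition on $(W,X,\Delta,\pi)$. Each entry of $(S_n,U_n)$ is a constant plus its own noise symbol, so $(S_n,U_n)$ is uniform on $\mathbb F_q^{P+Pr}$. Consequently $S_n'$ is uniform on $\mathbb F_q^P$. These distributions do not depend on the conditioning, so each of $(S_n,U_n)$ and $S_n'$ is independent of $(W,X,\Delta,\pi)$. This proves (3). Since $F$ and $Y$ are functions of $(X,\Delta,\pi)$, it also gives
$$I(F;G_n)=I(F;G_n,S_n)=I(F;Y).$$

*The indices reveal exactly the orbit.* Condition on $(X,\Delta)$, which leaves $\pi$ uniform on $\Pi$. For each $\sigma\in\Pi$, the permutation $\sigma\pi$ is also uniform, so $\sigma(Y)$ has the same distribution as $Y$. Thus $Y$ is uniform on the orbit $T$. This distribution depends only on $T$, so $I(F;Y\mid T)=0$. Moreover, $Y$ determines $T$, because $T$ is also the orbit of $Y$. Therefore
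$$I(F;Y)=I(F;Y,T)=I(F;T)+I(F;Y\mid T)=I(F;T).$$
This proves (5) and Theorem 2. ∎

### 4.3 The Four Cases

In cases 1–4 we have $N=a\ell+b$, with $(a,b)=(2,2),(3,1),(2,4),(5,1)$, respectively. Thus $\ell\le N-1$, and Theorem 2 applies. Substituting $N/\ell=a/(1-b/N)$ in (4) gives the listed reading and writing costs. Since $B<P$ and $N\le6\ell$, the storage is
$$P\le\frac{P^2}{B}=\frac{L^2}{B\ell^2}\le\frac{36L^2}{BN^2},$$
which meets all four storage bounds.

Take $\Pi$ to be the group of all permutations. The sets of size $Pr$ form a single orbit, so $T$ is constant. Then (5) gives (1), and gives (2) for every $\epsilon\ge0$. This proves Theorem 1. ∎

For the exact leakages in Remark 2, note that (5) gives $I(X;G_n)=H(T)$ and $I(\delta_i;G_n)=I(\delta_i;T)$. It suffices to choose a smaller group.

**Cases 1 and 2:** Let $\Pi_1$ consist of the permutations that map each segment onto itself. Two sets lie in the same orbit exactly when their counts agree in every segment. So $T$ and $\hat X$ determine each other, and the leakage is $H(\hat X)$.

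**Cases 3 and 4:** Let $\Pi_2$ consist of the permutations that map segments onto segments. Two sets lie in the same orbit exactly when their counts agree up to order. So $T$ and $\tilde X$ determine each other, and the leakage is $H(\tilde X)$.

### 4.4 Storage in the Real Order

The formulation and theorem of [1] do not prescribe a storage order. The schemes there do keep the real order, which allows the model to be recovered from the databases without $\pi$. This feature can be added within the bounds of Table 1. We use the masked reversing matrices of [1] and the standard multiplication of packed polynomial shares [11].

**Proposition 1.** *Let $q\ge N+\ell$, and use $\Pi_1$ in cases 1 and 2 and $\Pi_2$ in cases 3 and 4. The scheme can be modified so that database $n$ also holds a vector $\bar S_n\in\mathbb F_q^P$, and each current subpacket $W_s$ is a fixed linear function of $\bar S_1(s),\dots,\bar S_N(s)$. Correctness, (3)–(5) and the storage bounds of Table 1 still hold.*

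*Proof.* Fix distinct $f_1,\dots,f_\ell,\alpha_1,\dots,\alpha_N\in\mathbb F_q$. Let $h(x)=\prod_k(x-f_k)$, and let $\lambda_1,\dots,\lambda_\ell$ be the Lagrange basis polynomials for $f_1,\dots,f_\ell$. In (6) and (7), replace the encoding $w(n)+z$ by the value at $\alpha_n$ of $\sum_kw(k)\lambda_k+zh$.

Sections 4.1 and 4.2 use three properties of the encoding, and all three persist. It is linear in $(w,z)$. The $N$ symbols determine $w$, now by interpolation. Each symbol is uniform for fixed $w$, since $h(\alpha_n)\ne0$.

We now have $S_n=c(\alpha_n)$ for a vector $c$ of polynomials of degree at most $\ell$. Define the matrix $M$ by $(Mv)_s=v_{\pi(s)}$, so that $Mc(f_k)=(W_s(k))_{s=1}^P$. As $\pi$ maps segments onto segments, $M=M_1(M_2\otimes I_{P/B})$, where $M_1$ is block diagonal with $B$ blocks and $M_2$ is $B\times B$. For a polynomial $g$, put
$$R_g=(M_1+gK_1)\big((M_2+gK_2)\otimes I_{P/B}\big).$$
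Here $K_1$ and $K_2$ are fresh noise matrices with the same shapes as $M_1$ and $M_2$, so $K_1$ is block diagonal. In cases 1 and 2, $M_2=I$ is public and we take $K_2=0$. Set
$$R=R_h\ \text{ in cases 1, 2 and 4},\qquad R=\sum_{k=1}^{\ell}\lambda_kR_{x-f_k}\ \text{ in case 3}.$$
In every case, $R(f_k)=M$ for all $k$.

The coordinator gives database $n$ the masked factors evaluated at $\alpha_n$. The database computes $\bar S_n=R(\alpha_n)S_n$, initially and after each write. In cases 1–4, the degree of $Rc$ is at most $2\ell$, $2\ell$, $2\ell+1$ and $3\ell$, respectively, which is less than $N$. Interpolating $\bar S_1(s),\dots,\bar S_N(s)$ and evaluating at $f_k$ therefore gives $W_s(k)$.

Since $g(\alpha_n)\neq0$ for each $g$ used, the masked factors at one database are uniform and independent of $(W,X,\Delta,\pi,S_n,G_n)$. Hence (3) and (5) are preserved. The factors occupy $P^2/B$ symbols in cases 1 and 2, $\ell(P^2/B+B^2)$ in case 3, and $P^2/B+B^2$ in case 4. Together with the $2P$ symbols of $S_n$ and $\bar S_n$, these amounts are within Table 1. ∎

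## 5 Conclusions

All four cases of the achievability theorem of [1] follow from storing a masked model in permuted order. The proof uses a one-time pad and the fact that a uniform group element sends a set to a uniform member of its orbit. For one user in one round, with an update independent of the permutation, the same communication costs are achievable with zero leakage and one stored symbol per subpacket in each database. Controlling the leakage when the permutation is reused is a separate problem, which is not addressed here.
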